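\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\el}{\mathcal L}
\newcommand{\D}{\mathfrak D}
\newcommand{\ts}{\theta_\star}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{\bf Repulsion across iterations makes plain SGD minimax optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repulsive minibatches, such as those drawn from determinantal point processes, reduce the variance of stochastic gradients. At a fixed batchsize, however, they only improve the constant in the $1/T$ mean square error of stochastic gradient descent (SGD) after $T$ gradient evaluations. We show that repulsion across iterations improves the exponent, and we determine by how much. Our setting is an arbitrary dataset and a general class of gradients, of which we only use the Kolmogorov widths. If these are of order $m^{-a}$ with $0<a<1/2$, the dataset can be put in a random order, chosen without looking at the loss, in which SGD with one item per step has error $O(T^{-1-2a})$ on smooth strongly convex problems. In the worst case over datasets, no algorithm does better, even one that selects $T$ items adaptively and sees their entire loss functions. Thus every rate $T^{-\beta}$ with $1<\beta<2$ that some method guarantees on a class is also guaranteed by reordering the data. For gradients that are $s$-H\"older in $d$-dimensional data, the rate is $T^{-1-2s/d}$ whenever $s<d/2$. The same order is optimal for Polyak--Ruppert averaging, and for tracking nonconvex gradient flows, where SGD with unbiased minibatches of any size has a worse exponent. For $a>1/2$, plain SGD saturates at exactly $T^{-2}$.
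\end{abstract}

\section{Introduction}
\label{s:intro}
Let the function to be minimized be an average over a large dataset,
\begin{equation}
\label{e:erm}
f(\theta)=\frac1N\sum_{i=1}^N\el(z_i,\theta),\qquad\theta\in\R^k,
\end{equation}
where any penalty has been absorbed into the loss $\el$. By \emph{plain SGD} we mean the recursion
\begin{equation}
\label{e:sgd}
\theta_{t+1}=\theta_t-\eta_t\nabla\el(Z_t,\theta_t),\qquad t\ge1,
\end{equation}
which reads one item $Z_t$ per step and stores nothing but $\theta_t$. If the items are drawn independently and the problem is strongly convex, its mean square error after $T$ steps is of order $1/T$.

Bardenet, Ghosh and Lin \cite{BGL21} showed that negative dependence can exploit the regularity of $z\mapsto\nabla\el(z,\theta)$. From determinantal point processes (DPPs), they built gradient estimators with batchsize $p$ and variance of order $p^{-1-1/d}$, where $d$ is the dimension of the data. Their minibatches are independent of one another, so for fixed $p$ the error of SGD is still of order $1/T$. Among their closing questions are whether smoother gradients give a better exponent, how to treat discrete data, and what repulsion between consecutive iterations would bring to averaged estimators. Behind these lies a more basic question. How much can be gained by choosing the data that SGD reads, compared with what can be gained by changing the algorithm?

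We answer this question for general classes of gradients. The answer depends on one sequence $d_m$, which measures how well the item-level gradients can be approximated by an $m$-dimensional subspace. In Section~\ref{s:samplers} we construct, for any dataset, a minibatch with variance $O(d_{\lfloor p/8\rfloor}^2/p)$, and a random order in which every window of consecutive items has small variance. Our main result, Theorem~\ref{t:main} in Section~\ref{s:analysis}, says that for $0<a<1/2$ the following are equivalent:
\begin{itemize}
\item $d_m=O(m^{-a})$;
\item some algorithm that examines $T$ items has error $O(T^{-1-2a})$ on every dataset;
\item plain SGD, in an order that does not depend on the loss, has this error on every dataset.
\end{itemize}
The same section covers averaging and nonconvex losses. Section~\ref{s:examples} works out H\"older, metric, discontinuous and high-dimensional examples.

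The link between the upper and lower bounds is discrepancy theory. Small widths allow any set of items to be split into two halves with nearly equal gradients, and recursive splitting produces the order. Large widths produce a set of gradients that spans a large volume, and then some average of these gradients is far from the span of any half of them.

\paragraph{Notation.}
A dataset $\D=(z_1,\dots,z_N)$ is a finite list of elements of a set $\X$. Repetitions are allowed, and no distribution is assumed. For a vector-valued map $F$ on $\X$, let $\bar F$ be its average over $\D$ and $\var(F)$ the average of $|F-\bar F|^2$. Here $|\cdot|$ is the Euclidean norm, or the Frobenius norm for matrices, and $\|Y\|_2=(\E|Y|^2)^{1/2}$. Gradients are taken in $\theta$. An \emph{order} is a sequence $Z_1,Z_2,\dots$ obtained by concatenating independent copies of a random permutation of $\D$, not necessarily uniform. For an interval of integers $I$, the \emph{window sum} is
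\[
S_I(F)=\sum_{t\in I}\big(F(Z_t)-\bar F\big).
\]

\section{Background and relevant literature}
\label{s:background}

\paragraph{Repulsive minibatches.}
Classical bounds for SGD are proportional to the variance of the gradient estimator at the minimizer \cite{BM11,PJ92}. The DPPs of \cite{BGL21} reduce this variance by means of the orthogonal polynomial ensembles of \cite{BH20}; see \cite{JK26,TGG26} for later developments. Tran, Gupta, Bardenet and Ghosh \cite{TGBG26} obtain the variance $p^{-1-2s/d}$ for $s$-H\"older functions, $s\le1$, on large i.i.d.\ datasets with a regular density. This is Bakhvalov's optimal rate for randomized integration \cite{Bak59}. These results concern a single minibatch.

\paragraph{Reusing gradients.}
The recent preprint \cite{Reuse26} reaches the mean square error $T^{-1-2/d}$ under Lipschitz dependence on the data, and proves it optimal. It modifies the algorithm by adding a predictor built from past gradients. Our results give this exponent for $d\ge3$ with the unmodified recursion \eqref{e:sgd}.

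\paragraph{Ordering the data.}
Random reshuffling has error of order $N/T^2$ up to logarithms \cite{MKR20}, which improves on $1/T$ only once $T>N$. Balancing the gradients of the previous epoch improves the dependence on $N$ \cite{LGD22,CLY23}, especially when these gradients are nearly of low rank \cite{LRT25}. Such methods need a full pass of gradient evaluations before they gain anything. Lu, Meng and De Sa \cite{LMD22} showed that window sums govern the convergence of SGD, and quasi-Monte Carlo inputs have long been used in stochastic approximation \cite{LP12}. For Lipschitz functions and the uniform measure on a cube, He and Owen \cite{HO16} constructed a sequence whose prefix averages have the optimal variance. We know of no earlier result that compares plain SGD with all algorithms on a general class.

\paragraph{Tools from discrepancy theory.}
Our rounding lemma belongs to the family of the cube method \cite{DT04}, sub-isotropic rounding \cite{Ban19} and spectral partial colouring \cite{Lar19}. Recursive halving is the transference principle, used in randomized form in \cite{DM24,BJ25}. Our lower bound adapts the volume argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV86}, and combines it with a rotation argument in the spirit of \cite{NY83}.

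\section{Gradient classes, and two samplers}
\label{s:samplers}

\subsection{Gradient classes and their widths}
The sampler knows the dataset but not the loss. What it knows about the gradients is described by a \emph{gradient class}. This is a nonempty, uniformly bounded family $\cG$ of maps from $\X$ to Euclidean spaces of arbitrary finite dimensions, such that
\begin{itemize}
\item[(G1)] if $F\in\cG$ and $B$ is linear with operator norm at most $1$, then $BF\in\cG$;
\item[(G2)] if $F,G\in\cG$ and $\lambda\in[0,1]$, then the concatenation $(\sqrt\lambda F,\sqrt{1-\lambda}\,G)$ is in $\cG$.
\end{itemize}
For example, the maps on a metric space that are $1$-Lipschitz and bounded by $1$ form a gradient class. Put
\[
[F]=\inf\{\sigma>0:\ F-b\in\sigma\cG\text{ for some constant vector }b\}\in[0,\infty].
\]
By (G1) and (G2), this is a seminorm. The \emph{Kolmogorov widths} of a map and of the class are
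\[
d_m(F)=\min_{\dim V\le m}\ \sup_{z\in\X}\dist(F(z),V),\qquad d_m=\sup_{F\in\cG}d_m(F),\qquad m\ge0,
\]
where $V$ ranges over linear subspaces. The subspace may depend on $F$, and so is not known to the sampler. We will often assume that
\begin{equation}
\label{e:width}
d_m\le A(m+1)^{-a}\quad\text{for all }m\ge0.
\end{equation}
Unless otherwise stated, $C$ denotes a constant that depends only on $a$ and $A$.

\subsection{A rounding lemma}
Both samplers are built from the following lemma.

\begin{lemma}
\label{l:round}
Let $z_1,\dots,z_n\in\X$ and $x\in[0,1]^n$. In each case below there is a random $X\in[0,1]^n$ with $\E X=x$ and $\sum_iX_i=\sum_ix_i$, such that $\Delta(F)=\sum_i(X_i-x_i)F(z_i)$ satisfies the stated bounds.
\begin{itemize}
\item[(a)] If $\sum_ix_i$ is an integer, one can take $X\in\{0,1\}^n$ such that, for all $F\in\cG$ and all vector-valued maps $g$,
\[
\E|\Delta(F)|^2\le4\sup_{G\in\cG}\sum_{m<n/4}d_m(G)^2,\qquad\E|\Delta(g)|^2\le\sum_i|g(z_i)|^2.
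\]
\item[(b)] For any integer $q\ge1$, one can take $X$ with at most $q$ coordinates in $(0,1)$, such that $\E|\Delta(F)|^2\le n\,d_{\lfloor(q+1)/4\rfloor}^2$ for all $F\in\cG$.
\end{itemize}
\end{lemma}

For a given $F$, one moves $x$ at random in directions that annihilate the leading subspace of $F$. Property (G2) and the minimax theorem then give one law that serves all $F$. The proof is in Appendix~\ref{a:round}.

\subsection{The first sampler: a weighted minibatch}
A \emph{weighted minibatch of size $p$} is a random probability vector $w\in\R^N$ with at most $p$ nonzero entries. It is \emph{unbiased} if $\E w_i=1/N$ for all $i$.

\begin{proposition}
\label{p:batch}
For every dataset and every $p\ge1$, there is an unbiased weighted minibatch of size $p$ such that
\[
\E\Big|\sum_iw_iF(z_i)-\bar F\Big|^2\le\frac{64\,d_{\lfloor p/8\rfloor}^2}{p}\qquad\text{for all }F\in\cG.
\]
\end{proposition}

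\begin{proof}
Start from uniform weights. While the support has size $r>p$, take the weights that lie in $(0,4/r)$, multiply them by $r/4$, apply Lemma~\ref{l:round}(b) with $q=\lfloor r/2\rfloor$, and scale back. The weights still sum to $1$, so at most $r/4$ of them are $\ge4/r$. The new support therefore has size at most $3r/4$. The weights form a martingale, and this stage adds a variance of at most $(4/r)^2\,r\,d_{\lfloor r/8\rfloor}^2$. The sum of $1/r$ over all stages is at most $4/p$.
\end{proof}

\subsection{The second sampler: a repulsive order}
\label{s:order}
Form a binary tree of intervals with root $\{1,\dots,N\}$. A node $v$ of length $n_v\ge2$ has a left child $v'$ of length $\lfloor n_v/2\rfloor$ and a right child $v''$. Assign the whole dataset to the root. At each node, apply Lemma~\ref{l:round}(a) to its items with $x_i=n_{v'}/n_v$ and fresh randomness. Send the items with $X_i=1$ to the left and the others to the right. The leaves define a permutation of $\D$, and we call the resulting order the \emph{repulsive order}.

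\begin{theorem}
\label{t:order}
Assume \eqref{e:width} with $0<a<1/2$. In the repulsive order, for every interval $I$ and all vector-valued maps $F$ and $g$,
\begin{align}
\E|S_I(F)|^2&\le C\,[F]^2\min(|I|,N)^{1-2a},\label{e:window}\\
\E|S_I(g)|^2&\le C\,\var(g)\min(|I|,N).\label{e:robust}
\end{align}
\end{theorem}

The second bound says that outside the class, one still has the guarantee of random reshuffling.

\begin{proof}
Complete epochs contribute $0$, and $I$ meets at most two other epochs. We may thus assume $I\subset\{1,\dots,N\}$. Put
\[
\Sigma_v=\sum_{t\in v}F(Z_t),\qquad\Delta_v=\Sigma_{v'}-\frac{n_{v'}}{n_v}\Sigma_v,\qquad c_v=\frac{|I\cap v|}{n_v}.
\]
Then $c_{v'}\Sigma_{v'}+c_{v''}\Sigma_{v''}-c_v\Sigma_v=(c_{v'}-c_{v''})\Delta_v$. Summing over internal nodes gives
\begin{equation}
\label{e:haar}
S_I(F)=\sum_v(c_{v'}-c_{v''})\Delta_v.
\end{equation}
The $\Delta_v$ are the rounding errors of Lemma~\ref{l:round}. Listed in breadth-first order they are martingale differences, so they are centred and orthogonal. In particular, taking $I=\{t\}$ shows that each $Z_t$ is uniform on $\D$.

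The coefficient $c_{v'}-c_{v''}$ vanishes unless $v$ meets both $I$ and its complement, which happens for at most two nodes at each depth. Since a child has at least a third of the length of its parent, $|c_{v'}-c_{v''}|\le\min(1,3|I|/n_v)$. Internal nodes at depth $j$ have length within a factor $2$ of $N2^{-j}$.

Suppose that $\E|\Delta_v|^2\le Dn_v^b$ for all $v$, with $0<b\le1$. Summing two geometric series in \eqref{e:haar}, one over $n_v\le|I|$ and one over $n_v>|I|$, gives $\E|S_I(F)|^2\le C_bD|I|^b$. Adding a constant to $F$ does not change $\Delta_v$. Hence Lemma~\ref{l:round}(a) allows $b=1-2a$ and $D=C[F]^2$. Since each $Z_t$ is uniform, for $g$ it allows $b=1$ and $D=\var(g)$.
\end{proof}

\paragraph{On the computational cost of the order.}
For a general class, Lemma~\ref{l:round} is an existence statement. For $s$-H\"older maps on $[0,1]^d$ with $s\le1$ and $2s<d$, there is an explicit substitute, close to the construction of \cite{HO16}. Sort the data once along a Hilbert curve. At a node of odd size, first send a uniformly chosen item $z_0$ to the right. Pair the remaining items consecutively, and split each pair $\{z,z'\}$ by a fair coin. Then
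\[
\Delta_v=\frac12\sum_{\rm pairs}\pm\big(F(z)-F(z')\big)-\frac12\big(F(z_0)-\Sigma_v/n_v\big),
\]
the last term being absent for even sizes. This is centred and satisfies the bound for $g$ in Lemma~\ref{l:round}(a). The curve is $1/d$-H\"older, so $\sum_{\rm pairs}|z-z'|^d=O(1)$. H\"older's inequality then gives $\E|\Delta_v|^2=O(n_v^{1-2s/d})$. Theorem~\ref{t:order} therefore holds for this order, with $a=s/d$ and constants depending on $s$ and $d$. After the initial sort, an epoch is generated in $O(N\log N)$ operations, with no gradient evaluation and no knowledge of $s$.

\section{Analysis of SGD in a repulsive order}
\label{s:analysis}

\subsection{Regularity assumptions and the main result}
Fix $0<\mu\le L$ and put $\kappa=L/\mu$. Our basic assumption covers smooth convex losses with an $\ell_2$ penalty.
\begin{itemize}
\item[(A1)] Each $\el(z,\cdot)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
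\end{itemize}
Let $\ts$ be the minimizer of \eqref{e:erm}, and let $\sigma=[\nabla\el(\cdot,\ts)]$. Thus regularity in the data is measured only at the minimizer. Call a loss \emph{admissible} if it satisfies (A1), $\sigma\le1$ and $|\ts|\le d_0/\mu$. The dimension $k$ of the parameter is unrestricted.

We compare SGD with algorithms that know $\D$, $\cG$, $\mu$, $L$ and $k$, and inspect $T$ items. The items may be chosen adaptively and at random. Inspecting $z$ reveals the entire function $\el(z,\cdot)$, and computation is free. The \emph{minimax risk} is
\[
R_T=\sup_{\D}\ \inf_{\text{algorithms}}\ \sup_{\el\text{ admissible}}\E|\hat\theta-\ts|^2.
\]
This model includes importance sampling, control variates, second-order methods, and exact minimization on a coreset.

\begin{theorem}
\label{t:main}
For every gradient class and every $T\ge1$,
\begin{equation}
\label{e:minimax}
\frac{d_{2T-1}^2}{68^2\,\mu^2T}\ \le\ R_T\ \le\ \frac{64\,d_{\lfloor T/8\rfloor}^2}{\mu^2T}.
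\end{equation}
For $0<a<1/2$, the following are equivalent, with constants that do not depend on the dataset.
\begin{itemize}
\item[(i)] $d_m=O(m^{-a})$.
\item[(ii)] Every dataset has unbiased weighted minibatches of every size $p$ with variance $O(p^{-1-2a})$, uniformly on $\cG$.
\item[(iii)] $R_T=O(T^{-1-2a})$.
\item[(iv)] Every dataset has an order in which plain SGD, with $\theta_1=0$ and $\eta_t=2/(\mu(t+\lceil4\kappa\rceil))$, satisfies $\E|\theta_{T+1}-\ts|^2=O(T^{-1-2a})$ for all $T$ and all admissible losses.
\end{itemize}
\end{theorem}

We first prove the upper bounds, then the lower bounds. The proof of Theorem~\ref{t:main} is completed in Section~\ref{s:lower}.

\subsection{Reduced fluctuations of the iterates}
Throughout this subsection, \eqref{e:width} holds with $0<a<1/2$, and SGD runs in an order that satisfies \eqref{e:window} and \eqref{e:robust}.

\begin{theorem}
\label{t:last}
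Assume (A1), and let $\eta_t=2/(\mu(t+t_0))$ with $t_0=\lceil4\kappa\rceil$. For all $T\ge1$,
\[
\E|\theta_{T+1}-\ts|^2\le2\Big(\frac{t_0}{T+t_0}\Big)^4|\theta_1-\ts|^2+C\,\frac{\kappa\sigma^2}{\mu^2}\,\frac{\min(T,N)^{1-2a}}{T^2}.
\]
\end{theorem}

\begin{proof}
The gradients are not unbiased given the past, so we argue along each path. As in \cite{MKR20}, we compare the iterates with an auxiliary sequence driven by the gradients at $\ts$. Put $e_t=\theta_t-\ts$, $\xi_t=\nabla\el(Z_t,\ts)$ and $\rho_t=1-\mu\eta_t$, and define
\begin{equation}
\label{e:aux}
y_1=0,\qquad y_{t+1}=\rho_ty_t-\eta_t\xi_t,\qquad u_t=e_t-y_t.
\end{equation}
Then $u_{t+1}=\rho_tu_t-\eta_th_t$, where $h_t=\nabla\el(Z_t,\theta_t)-\xi_t-\mu e_t$. The function $\el(z,\cdot)-\mu|\cdot|^2/2$ is convex with an $L$-Lipschitz gradient, so $\langle h_t,e_t\rangle\ge|h_t|^2/L$. Since $\eta_t\le1/(2L)$, we have $\eta_t\le\rho_t/L$. Hence
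\begin{equation}
\label{e:path}
|u_{t+1}|^2\le\rho_t^2|u_t|^2+\rho_t\eta_t\big(2\langle h_t,y_t\rangle-|h_t|^2/L\big)\le\rho_t^2|u_t|^2+L\eta_t|y_t|^2.
\end{equation}

Let $W$ be the maximum of $\|\sum_{t\in I}\xi_t\|_2$ over intervals $I\subset[1,T]$. As $\nabla f(\ts)=0$, \eqref{e:window} gives $W^2\le C\sigma^2\min(T,N)^{1-2a}$. Put $n_t=t+t_0$ and $\pi_t=(n_t-1)(n_t-2)$, so that $\pi_{t+1}\rho_t=\pi_t$. Then
\[
\pi_{t+1}y_{t+1}=-\frac2\mu\sum_{s\le t}(n_s-1)\xi_s.
\]
The sum is a nonnegative combination of window sums, with total weight $n_t-1$. Therefore $\|y_{t+1}\|_2\le2W/(\mu n_t)$. Multiplying \eqref{e:path} by $\pi_{t+1}^2$ now gives
\[
\pi_{t+1}^2\E|u_{t+1}|^2\le\pi_t^2\E|u_t|^2+8\kappa n_tW^2/\mu^2.
\]
Summing over $t\le T$, we obtain $\E|u_{T+1}|^2\le(t_0/n_T)^4|e_1|^2+8\kappa W^2/(\mu T)^2$. Finally, $|e_{T+1}|^2\le2|u_{T+1}|^2+2|y_{T+1}|^2$.
\end{proof}

Averaging removes the factor $\kappa$ from the leading term, and the stepsizes no longer need to know $\mu$. The next result addresses the question of \cite{BGL21} on averaged estimators.

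\begin{theorem}
\label{t:average}
Assume (A1) and $\sigma<\infty$. Assume that each Hessian $\nabla^2\el(z,\cdot)$ is $M$-Lipschitz in operator norm, and that $\var(\nabla^2\el(\cdot,\ts))\le M^2$. Let $H=\nabla^2f(\ts)$, and let $\eta_t=\eta_1t^{-\alpha}$ with $0<\eta_1\le1/(2L)$ and $1/2+a<\alpha<1$. Then
\[
\frac1T\sum_{t\le T}\theta_t-\ts=-\frac1TH^{-1}S_{[1,T]}\big(\nabla\el(\cdot,\ts)\big)+r_T.
\]
The first term on the right has $L^2$ norm at most $C\,[H^{-1}\nabla\el(\cdot,\ts)]\,T^{-1/2-a}$, and
\[
\E|r_T|\le C'\big(T^{-\alpha}+T^{\alpha(1/2-a)-1}\big)=o(T^{-1/2-a}).
\]
The constant $C'$ depends only on $a,A,\alpha,\eta_1,\mu,L,M,\sigma$ and $|\theta_1-\ts|$.
\end{theorem}

The proof is in Appendix~\ref{a:average}. The classical range $\alpha>1/2$ of \cite{PJ92} is replaced by $\alpha>1/2+a$ because the Hessian of the current item is now correlated with the current error.

We next drop convexity. In exchange, regularity in the data is needed away from the minimizer.
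\begin{itemize}
\item[(A2)] Each $\nabla\el(z,\cdot)$ is $L$-Lipschitz, and $[\nabla\el(\cdot,\theta)-\nabla\el(\cdot,\theta')]\le L|\theta-\theta'|$ for all $\theta,\theta'$.
\end{itemize}

\begin{theorem}
\label{t:flow}
Assume (A2). Let $\vartheta'=-\nabla f(\vartheta)$ with $\vartheta(0)=\theta_1$, and put $\sigma_1=[\nabla\el(\cdot,\theta_1)]+|\nabla f(\theta_1)|$. For $\tau>0$ and the constant stepsize $\eta=\tau/T$,
\[
\max_{t\le T}\|\theta_{t+1}-\vartheta(t\eta)\|_2\le C\sigma_1\tau e^{2L\tau}\,T^{-1/2-a}.
\]
\end{theorem}

\begin{proof}
By Gr\"onwall's inequality, the length $\ell$ of the flow on $[0,\tau]$ satisfies $L\ell\le|\nabla f(\theta_1)|(e^{L\tau}-1)$. Put $\vartheta_t=\vartheta((t-1)\eta)$, $F_t=\nabla\el(\cdot,\vartheta_t)$ and $F_0=0$. These maps are deterministic, and $\sum_{s\le T}[F_s-F_{s-1}]\le\sigma_1e^{L\tau}$ by (A2). Hence
\[
M_t:=\sum_{s\le t}\big(F_s(Z_s)-\bar F_s\big)=\sum_{s\le t}S_{[s,t]}(F_s-F_{s-1})
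\]
satisfies $\|M_t\|_2\le C\sigma_1e^{L\tau}T^{1/2-a}$. Moreover $\sum_{s\le T}|\vartheta_{s+1}-\vartheta_s+\eta\bar F_s|\le\eta L\ell$. Subtracting the two recursions gives
\[
\|\theta_{t+1}-\vartheta_{t+1}\|_2\le\eta\|M_t\|_2+\eta L\ell+\eta L\sum_{s\le t}\|\theta_s-\vartheta_s\|_2.
\]
The discrete Gr\"onwall inequality concludes the proof.
\end{proof}

This also yields the rate of Theorem~\ref{t:last} when only the average loss is strongly convex.

\begin{corollary}
Assume (A2), that $f$ is $\mu$-strongly convex, and that $\sigma<\infty$. Run \eqref{e:sgd} in stages $j=0,1,\dots$. Stage $j$ uses a fresh copy of the order for $n_j=\lceil n_0e^{j/(2\kappa)}\rceil$ steps of size $1/(Ln_j)$. If $n_0$ is large enough in terms of $a,A,\kappa$, the mean square error at the end of each stage is $O(T^{-1-2a})$, where $T$ is the number of steps taken so far.
\end{corollary}

\begin{proof}
Let $\varepsilon_j$ be the $L^2$ error at the start of stage $j$, and let $b=1/2+a<1$. In time $1/L$ the flow contracts distances by $e^{-1/\kappa}$. From a starting point $\theta$ we have $\sigma_1\le\sigma+2L|\theta-\ts|$. Applying Theorem~\ref{t:flow} conditionally on earlier stages gives
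\[
\varepsilon_{j+1}\le\big(e^{-1/\kappa}+Cn_j^{-b}\big)\varepsilon_j+C\sigma n_j^{-b}/L.
\]
For large $n_0$ the bracket is at most $e^{-1/(2\kappa)}$. Since $b<1$, it follows that $\varepsilon_j=O(n_j^{-b})$, while $T=O(n_j)$.
\end{proof}

\subsection{Lower bounds}
\label{s:lower}

\begin{lemma}
\label{l:hard}
Let $T\ge1$ and $0<\delta<d_{2T-1}$. There are $F\in\cG$ and a dataset of size between $2T$ and $34T$ such that, for any set $S$ of at most $T$ items,
\[
\dist\big(\bar F,\spn F(S)\big)\ge\frac{\delta}{68\sqrt T}.
\]
\end{lemma}

\begin{proof}
Take $F\in\cG$ with $d_{2T-1}(F)>\delta$. Choose $2T$ points $z_i$ such that the parallelepiped spanned by the vectors $v_i=F(z_i)$ has volume at least $\delta/d_{2T-1}(F)$ times the supremum of such volumes. This supremum is positive and finite. Each $v_i$ is then at distance at least $\delta$ from the span of the others. Otherwise, replacing $z_i$ would produce a volume larger than the supremum.

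Let $b$ be uniform on $\{1,\dots,17\}^{2T}$. Fix $S\subset\{1,\dots,2T\}$ of size $T$. For $i\notin S$, let $u_i$ be the component of $v_i$ orthogonal to $\spn(v_j:j\in S)$. The Gram--Schmidt vectors of the $u_i$ have lengths at least $\delta$. Hence two distinct integer combinations of the $u_i$ differ by at least $\delta$ in some Gram--Schmidt coordinate, and the open cubes of side $\delta$ around them are disjoint.

If a combination has norm at most $\delta\sqrt T/2$, its cube lies in the $T$-dimensional ball of radius $\delta\sqrt T$. This ball has volume at most $(2\pi e)^{T/2}\delta^T$. Therefore
\[
\mathbb P\Big(\Big|\sum_{i\notin S}b_iu_i\Big|\le\frac{\delta\sqrt T}2\Big)\le\Big(\frac{\sqrt{2\pi e}}{17}\Big)^T<4^{-T}.
\]
There are at most $4^T$ sets $S$, so some $b$ avoids all these events. Let the dataset contain $b_i$ copies of $z_i$. Then $\bar F=N^{-1}\sum_ib_iv_i$ with $N\le34T$, and the claim follows.
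\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $F:\X\to\R^k$ and the dataset from Lemma~\ref{l:hard}, and put $\varepsilon=\delta/(68\sqrt T)$. For an orthogonal matrix $U$, the loss
\begin{equation}
\label{e:hard}
\el_U(z,\theta)=\frac\mu2|\theta|^2+\langle UF(z),\theta\rangle
\end{equation}
is admissible, with minimizer $-U\bar F/\mu$. Draw $U$ from the Haar measure, and fix the internal randomness of the algorithm.

For a sequence $S$ of $T$ items, let $\Omega_S$ be the set of $U$ for which the algorithm inspects exactly this sequence. Let $J_S$ be the identity on $\spn F(S)$ and minus the identity on its orthogonal complement. The losses $\el_U$ and $\el_{UJ_S}$ agree on the items of $S$. So the map $U\mapsto UJ_S$ preserves $\Omega_S$, the output of the algorithm on $\Omega_S$, and the Haar measure. It moves the minimizer by at least $2\varepsilon/\mu$. The mean of the two squared errors is thus at least $\varepsilon^2/\mu^2$. Summing over $S$, averaging over the internal randomness, and letting $\delta\uparrow d_{2T-1}$ gives the lower bound in \eqref{e:minimax}.

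If $\hat\theta$ minimizes $\sum_iw_i\el(z_i,\cdot)$ for a probability vector $w$, strong convexity gives
\[
\mu|\hat\theta-\ts|\le\Big|\sum_iw_i\nabla\el(z_i,\ts)\Big|.
\]
Together with Proposition~\ref{p:batch}, this proves the upper bound in \eqref{e:minimax} and (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Theorems~\ref{t:order} and~\ref{t:last} give (i)$\Rightarrow$(iv), and (iv)$\Rightarrow$(iii) is immediate. The lower bound in \eqref{e:minimax} and the monotonicity of $d_m$ give (iii)$\Rightarrow$(i).
\end{proof}

The same pairing bounds the mean error below by $\varepsilon/\mu$. The losses \eqref{e:hard} have the constant Hessian $\mu I$, satisfy (A2), and their flow from $0$ is $(1-e^{-\mu\tau})\ts$. Hence, when $d_m\asymp m^{-a}$, no algorithm improves on the rates in Theorems~\ref{t:average} and~\ref{t:flow} either.

Two further results, proved in Appendices~\ref{a:unbiased} and~\ref{a:saturation}, complete the picture. The first shows that repulsion inside minibatches cannot replace repulsion across iterations.

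\begin{proposition}
\label{p:unbiased}
Assume $d_m\ge c(m+1)^{-a}$ for all $m$, with $a,c>0$. For every $p$ there are a dataset, a loss \eqref{e:hard} with $\mu=1$, and a starting point at distance $1$ from $\ts$, with the following property. Run $K$ steps of SGD with deterministic stepsizes and weighted minibatches of size $p$, each unbiased given the past. With $T=pK$,
\[
\E|\theta_{K+1}-\ts|^2\ge c'p^{-2a}\,T^{-1}.
\]
If all stepsizes equal $1/K$, then also
\[
\E|\theta_{K+1}-\vartheta(1)|^2\ge c'\,T^{-(1+2a)/(1+a)}.
\]
Here $c'>0$ depends only on $a$ and $c$.
\end{proposition}

The second shows that plain SGD saturates at $T^{-2}$, so that the equivalence in Theorem~\ref{t:main} does not extend to $a>1/2$.

\begin{proposition}
\label{p:saturation}
(a) If \eqref{e:width} holds with $a>1/2$, every dataset has an order with $\E|S_I(F)|^2\le C[F]^2$ for all $I$ and $F$. In this order, the bound of Theorem~\ref{t:last} holds with last term $C\kappa\sigma^2/(\mu T)^2$.

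(b) Let $\D=(-1,1)$, $\el(z,\theta)=\frac12|\theta-(z,0)|^2$ on $\R^2$, and $\theta_1=(0,1)$. For every sequence of items and all stepsizes in $[0,1/2]$, plain SGD satisfies $\limsup_t t|\theta_t-\ts|\ge1/4$.
\end{proposition}

\section{Examples}
\label{s:examples}

\paragraph{Smooth dependence on the data.}
Let $\cG$ consist of the vector-valued maps on $[0,1]^d$ whose derivatives of order less than $s$ are bounded by $1$, those of order $\lceil s\rceil-1$ being H\"older with exponent $s+1-\lceil s\rceil$ and constant $1$. Piecewise Taylor expansion gives $d_m=O(m^{-s/d})$. Conversely, $2m$ disjoint bumps of height $\asymp m^{-s/d}$ that point in orthogonal directions give a matching lower bound.

By Proposition~\ref{p:batch} and Lemma~\ref{l:hard}, the best minibatch variance that can be guaranteed on all datasets is of order $p^{-1-2s/d}$, for every $s>0$. Plain SGD attains the minimax rate $T^{-1-2s/d}$ for $s<d/2$, and the rate $T^{-2}$ for $s>d/2$. Adding labels from a finite set changes only the constants.

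One order serves all $s<d/2$ at once. Let $E_m(F)$ be the uniform distance from $F$ to the maps whose coordinates are combinations of the first $m$ monomials, listed by degree. Then $d_m(F)\le E_m(F)$, and the maps with $\sum_{m<n/4}E_m(F)^2\le1$ form a gradient class. Use this class at the nodes of size $n$ in Section~\ref{s:order}, and apply Jackson's bound $E_m(F)=O(m^{-s/d})$.

\paragraph{Intrinsic dimension.}
Suppose the data lie in a metric space and, for each $m$, are covered by $m$ balls of radius $O(m^{-1/d})$. In the pairing construction of Section~\ref{s:order}, repeatedly match the two closest remaining items. Among $r$ items, two are at distance $O(r^{-1/d})$. So for an $s$-H\"older map with $s\le1$ and $2s<d$,
\[
\E|\Delta_v|^2=O\Big(\sum_{r\le n_v}r^{-2s/d}\Big)=O(n_v^{1-2s/d}).
\]
SGD then has error $O(T^{-1-2s/d})$, in an order that uses neither $s$ nor $d$.

\paragraph{Discontinuous dependence on the data.}
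Let $\cG$ be generated under (G1) and (G2) by the indicators of halfspaces of $\R^d$. For $F=(\sqrt{\lambda_j}\,\mathbf 1_{H_j})_j$, the quantity $|F(z)-F(z')|^2$ is the probability that a halfspace drawn from $\lambda$ separates $z$ from $z'$. By the packing lemma for halfspaces \cite{CW89}, $m$ balls of radius $O(m^{-1/d})$ cover $\R^d$ in this pseudometric. Hence $d_m=O(m^{-1/(2d)})$, and the error is $O(T^{-1-1/d})$ for $d\ge2$. The location of the discontinuity need not be known.

\paragraph{Ridge regression in any dimension.}
Let $\X=\D$ consist of points $z=(x,y)$ in the unit ball of a Euclidean space, and let $\el=\frac12(\langle\theta,x\rangle-y)^2+\frac\mu2|\theta|^2$. Up to a constant vector, the gradient is a linear image of $z\otimes z$ by a map of norm at most $(1+|\theta|^2)^{1/2}$. The images of $z\otimes z$ under linear contractions form a gradient class.

Suppose that for each $m$ the data lie within $O(m^{-b})$ of an $m$-dimensional subspace. Take nested subspaces $U_j$ of dimension $O(2^j)$ that approximate the data within $O(2^{-jb})$. Then $\sum_{i+j\le J}U_i\otimes U_j$ has dimension $O(J2^J)$ and approximates $z\otimes z$ within $O(J2^{-Jb})$. Theorem~\ref{t:last} gives the error $O(T^{-1-2a})$ for every $a<\min(b,1/2)$, with no dependence on the ambient dimension.

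\section{Discussion}
\label{s:discussion}
The widths of the gradients determine both the best variance of a minibatch and the best accuracy of any optimization method. Up to the rate $T^{-2}$, that accuracy is available to plain SGD through the order of the data alone.

The scope of this optimality should be kept in mind. It is a worst case over datasets, with the loss treated as a black box, and it counts accesses to the loss rather than the cost of preparing the order. The hard instances have $N\ge2T$ and a parameter whose dimension grows with $T$. On a fixed dataset with $T\gg N$, methods that store gradients converge linearly and eventually overtake SGD.

Several questions remain. At $a=1/2$ the proof of Theorem~\ref{t:order} gives the rate $T^{-2}\log^2T$, and we do not know the correct logarithmic factor. It would be useful to have near-linear time constructions for classes other than H\"older maps with $s\le1$. Finally, losses that are not smooth in $\theta$ seem to require tail bounds on window sums, whereas we have only controlled second moments.

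\appendix
\section*{Appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Lemma~\ref{l:round}}
\label{a:round}

\subsection{A fixed pair of maps}
We use the following observation. For any vectors $h_1,\dots,h_r$, the inequality
\begin{equation}
\label{e:iso}
\Big|\sum_iu_ih_i\Big|^2\le4\sum_iu_i^2|h_i|^2
\end{equation}
holds for all $u$ in a subspace of $\R^r$ of codimension less than $r/4$. Indeed, the Gram matrix of the normalized nonzero $h_i$ has trace at most $r$, so fewer than $r/4$ of its eigenvalues exceed $4$.

Fix $F\in\cG$ and a map $g$, and start from $X=x$. Suppose $X$ has $r\ge2$ coordinates in $(0,1)$. Let $V$ be a subspace that attains $d_{\lfloor r/4\rfloor}(F)$. Choose $u\ne0$, supported on these $r$ coordinates, such that
\begin{itemize}
\item $\sum_iu_i=0$, and $\sum_iu_iF(z_i)$ is orthogonal to $V$;
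\item \eqref{e:iso} holds when $h_i$ is the component of $F(z_i)$ orthogonal to $V$;
\item \eqref{e:iso} holds when $h_i=g(z_i)$.
\end{itemize}
This requires at most $\lfloor r/4\rfloor+2\lceil r/4\rceil-1<r$ linear constraints, so such a $u$ exists. It satisfies $|\sum_iu_iF(z_i)|^2\le4d_{\lfloor r/4\rfloor}(F)^2|u|^2$.

Move to $X'=X+\gamma u$, one of the two points where this line leaves the cube, with probabilities chosen so that $\E\gamma=0$. At least one more coordinate becomes $0$ or $1$. In case (b), stop when $r\le q$. In case (a), the value $r=1$ is impossible because the sum is an integer, and we stop at $r=0$. The process is a martingale with at most $n$ steps.

Let $Q=\sum_iX_i(1-X_i)$, and let $Q'$ be its value after the step. Conditionally on the past, $\E(Q-Q')=\E\gamma^2\,|u|^2$. So the expected increase of $|\Delta(F)|^2$ in this step is at most
\begin{equation}
\label{e:step}
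4\,d_{\lfloor r/4\rfloor}(F)^2\;\E(Q-Q').
\end{equation}
Initially $Q\le n/4$. In case (b), every step has $r\ge q+1$, and summing \eqref{e:step} gives the stated bound.

In case (a), consider the concave function $\Psi(Q)=\int_0^Qd_{\lfloor t\rfloor}(F)^2\,dt$, whose right derivative is $d_{\lfloor Q\rfloor}(F)^2$. Since $Q\le r/4$, the quantity \eqref{e:step} is at most $4\,\E(\Psi(Q)-\Psi(Q'))$. Summing gives
\[
\E|\Delta(F)|^2\le4\Psi(n/4)\le4\sum_{m<n/4}d_m(F)^2.
\]
Likewise, the expected increase of $|\Delta(g)|^2$ is at most $4$ times the expected decrease of $\sum_iX_i(1-X_i)|g(z_i)|^2$. Hence $\E|\Delta(g)|^2\le\sum_i|g(z_i)|^2$.

\subsection{One law for all maps}
The laws of $X$ with mean $x$ and the required support form a weakly compact convex set $\mathcal P$. Let $D$ be the bound claimed for $F$. Consider the continuous affine functions on $\mathcal P$ given by
\[
\varphi_F=\E|\Delta(F)|^2-D,\qquad\psi_g=\E|\Delta(g)|^2-\sum_i|g(z_i)|^2.
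\]
By (G2) and concatenation, every convex combination of such functions has the form $\lambda\varphi_F+(1-\lambda)\psi_g$ with $F\in\cG$. By the previous subsection, it is nonpositive at some point of $\mathcal P$. The minimax theorem \cite{Sio58} provides one point of $\mathcal P$ at which all these functions are nonpositive. \qed

\section{Proof of Theorem~\ref{t:average}}
\label{a:average}
We keep the notation \eqref{e:aux}. Inequality \eqref{e:path} remains valid, since it only used $\eta_t\le1/(2L)$. The symbol $\lesssim$ hides constants with the same dependence as $C'$. The bound on the leading term is \eqref{e:window}, so only $r_T$ needs to be estimated.

\subsection{The iterates and their increments}
Fix $t$. Put $P_s=\prod_{s<r\le t}\rho_r\le e^{-\mu\eta_t(t-s)}$, $c_s=\eta_sP_s$ and $c_0=0$. Summation by parts gives
\[
y_{t+1}=-\sum_{s\le t}(c_s-c_{s-1})\sum_{r=s}^t\xi_r.
\]
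We have $|c_s-c_{s-1}|\lesssim\eta_s^2P_s$, because $\eta_{s-1}-\eta_s\lesssim\eta_s^2$. By \eqref{e:window},
\[
\|y_{t+1}\|_2\lesssim\sum_{s\le t}\eta_s^2\,e^{-\mu\eta_t(t-s)}(t-s+1)^{1/2-a}\lesssim\eta_t^{1/2+a}.
\]
Here the terms with $s<t/2$ are smaller than any power of $t$, and $\eta_s\le2\eta_t$ for the others. Iterating \eqref{e:path} and splitting the sum in the same way gives $\E|u_t|^2\lesssim\eta_t^{1+2a}$. Thus
\begin{equation}
\label{e:size}
\|e_t\|_2\lesssim\eta_t^{1/2+a}.
\end{equation}

We claim that for all $t,n\ge1$,
\begin{equation}
\label{e:increment}
\|e_{t+n}-e_t\|_2\lesssim\eta_t\,n^{1/2-a}.
\end{equation}
If $n\eta_t\ge1$, this follows from \eqref{e:size}. If $n\eta_t<1$, use
\[
|e_{t+n}-e_t|\le\Big|\sum_{s=t}^{t+n-1}\eta_s\xi_s\Big|+L\sum_{s=t}^{t+n-1}\eta_s|e_s|.
\]
The first sum is a nonnegative combination of window sums with total weight $\eta_t$, so its $L^2$ norm is $\lesssim\eta_tn^{1/2-a}$. The second has $L^2$ norm $\lesssim n\eta_t^{3/2+a}\le\eta_tn^{1/2-a}$.

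\subsection{The remainder}
Put $B_t=\nabla^2\el(Z_t,\ts)-H$. Taylor's formula gives $(e_t-e_{t+1})/\eta_t=\xi_t+He_t+B_te_t+q_t$, with $|q_t|\le M|e_t|^2/2$. Summing over $t$,
\begin{equation}
\label{e:remainder}
T\,Hr_T=\sum_{t\le T}\frac{e_t-e_{t+1}}{\eta_t}-\sum_{t\le T}q_t-\sum_{t\le T}B_te_t.
\end{equation}
The first sum equals
\[
\frac{e_1}{\eta_1}-\frac{e_{T+1}}{\eta_T}+\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)e_t,
\]
whose $L^2$ norm is $\lesssim T^{\alpha(1/2-a)}$ by \eqref{e:size}. The second has $L^1$ norm $\lesssim\sum_{t\le T}\eta_t^{1+2a}\lesssim T^{1-\alpha}$.

The third sum is not a martingale, and we estimate it by dyadic refinement, as for a Young integral. Consider a block $J=[2^j,2^{j+1})\cap[1,T]$ and put $\eta=\eta_{2^j}$. Bisect $J$ recursively. For a node $v$ with first index $l(v)$, let $B_v=\sum_{t\in v}B_t$. Telescoping over the tree gives
\[
\sum_{t\in J}B_te_t=B_Je_{l(J)}+\sum_{v\text{ internal}}B_{v''}\big(e_{l(v'')}-e_{l(v)}\big).
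\]
By \eqref{e:robust}, $\|B_v\|_2\lesssim n_v^{1/2}$. The Cauchy--Schwarz inequality, \eqref{e:size} and \eqref{e:increment} now yield
\[
\E\Big|\sum_{t\in J}B_te_t\Big|\lesssim2^{j/2}\eta^{1/2+a}+\eta\sum_vn_v^{1-a}\lesssim2^j\eta.
\]
In the last step we used $2^j\eta\ge\eta_1$, and $\sum_vn_v^{1-a}\lesssim|J|$, which holds because $a>0$. Summing over blocks gives $\lesssim T^{1-\alpha}$. Since $H\succeq\mu I$, the theorem follows from \eqref{e:remainder}. \qed

\section{Proof of Proposition~\ref{p:unbiased}}
\label{a:unbiased}
Apply Lemma~\ref{l:hard} with $p$ in place of $T$, and take $U=I$ in \eqref{e:hard}. The gradient estimate at step $j$ is $\theta_j-\ts+\zeta_j$, where $\zeta_j=\sum_iw_iF(z_i)-\bar F$. The $\zeta_j$ are martingale differences. The lemma gives $|\zeta_j|^2\ge v:=c_1p^{-1-2a}$, for some $c_1\in(0,1]$ that depends only on $a$ and $c$.

Put $\omega_j=\eta_j\prod_{i>j}(1-\eta_i)$ and $\omega=\sum_j\omega_j=1-\prod_j(1-\eta_j)$. Then
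\[
\theta_{K+1}-\ts=(1-\omega)(\theta_1-\ts)-\sum_j\omega_j\zeta_j.
\]
The mean square error is at least $(1-\omega)^2+v\omega^2/K\ge v/(2K)$, which is the first claim.

If $\eta_j=1/K$, then $\omega_j\ge1/(eK)$ and $e^{-1}-(1-\omega)\ge1/(4eK)$. Since $\vartheta(1)-\ts=e^{-1}(\theta_1-\ts)$,
\[
\E|\theta_{K+1}-\vartheta(1)|^2\ge c'\Big(\frac{p^2}{T^2}+\frac{p^{-2a}}T\Big).
\]
The first term in the bracket is at least $T^{-(1+2a)/(1+a)}$ if $p^{2+2a}\ge T$, and the second is otherwise. \qed

\section{Proof of Proposition~\ref{p:saturation}}
\label{a:saturation}

\subsection{Bounded window sums}
We use the theorem of Kulkarni, Reis and Rothvoss \cite{KRR24}: for any Euclidean vectors $v_1,\dots,v_n$ of norm at most $1$, there are random signs $\epsilon_i$ such that every prefix sum $D_j=\sum_{i\le j}\epsilon_iv_i$ is $10$-subgaussian. In particular, $\E\langle u,D_j\rangle^2\le C_0$ for all unit vectors $u$, with $C_0$ absolute. Multiplying by a global random sign, we may assume $\E\epsilon_i=0$.

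Let $\phi$ be a map with $|\phi|\le1/2$. We convert signs into a permutation, following the idea of \cite{HS14}. Given a random permutation, let $\Gamma$ be the maximum of $\E\langle u,S_{[1,j]}(\phi)\rangle^2$ over $j\le N$ and unit vectors $u$. Conditionally on the permutation, sign the vectors $v_i=\phi(Z_{2i-1})-\phi(Z_{2i})$. If $\epsilon_i=1$, move $Z_{2i-1}$ to position $i$ and $Z_{2i}$ to position $N+1-i$. If $\epsilon_i=-1$, do the opposite. An unpaired item goes to the middle.

For $j\le N/2$, the centred sums over the first $j$ and the last $j$ new positions are $(S_{[1,2j]}(\phi)\pm D_j)/2$. The centred sum over all positions is $0$, so the new value of $\Gamma$ is at most $(\Gamma+C_0)/4$. After finitely many repetitions, $\Gamma\le C_0$. Hence there is a random permutation with
\begin{equation}
\label{e:directional}
\E\langle u,S_I(\phi)\rangle^2\le4C_0|u|^2\quad\text{for all $u$ and all intervals }I\subset[1,N].
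\end{equation}

Now let $F\in\cG$. Let $U_j$ be the sum of subspaces that attain $d_1(F),d_2(F),d_4(F),\dots,d_{2^j}(F)$, with $U_{-1}=\{0\}$. Let $\Pi_j$ be the projection onto $U_j\ominus U_{j-1}$. It has rank at most $2^j$, and $|\Pi_jF|\le C2^{-ja}$. Put $b=(a+1/2)/2$, and
\[
\phi=c\sum_j2^{jb}\Pi_jF,\qquad B=c^{-1}\sum_j2^{-jb}\Pi_j.
\]
As $1/2<b<a$, a suitable $c=c(a,A)$ gives $|\phi|\le1/2$ and $F=B\phi$, where $B$ has Frobenius norm at most $C$.

Take finitely many maps $F_i\in\cG$, intervals $I_i\subset[1,N]$, and weights $\lambda_i\ge0$ that sum to $1$. Factor the concatenation $F=(\sqrt{\lambda_i}F_i)_i$ as above, so that $\sqrt{\lambda_i}F_i=B_i\phi$ for the row blocks $B_i$ of $B$. By \eqref{e:directional}, some random permutation satisfies
\[
\sum_i\lambda_i\E|S_{I_i}(F_i)|^2\le4C_0\sum_i|B_i|^2\le C.
\]
The minimax theorem, on the simplex of laws of permutations, gives one law with $\E|S_I(F)|^2\le C$ for all $F\in\cG$ and all intervals $I\subset[1,N]$. A general window contains at most two incomplete epochs. The proof of Theorem~\ref{t:last} then applies with $W^2\le C\sigma^2$. This proves (a).

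\subsection{Saturation}
Here $\ts=0$. Write $\theta_t=(x_t,y_t)$, and suppose that $|\theta_t|\le1/(4t)$ for all large $t$. Then
\[
\tfrac34\eta_t\le\eta_t|Z_t-x_t|=|x_{t+1}-x_t|\le\frac1{2t},
\]
so that $\eta_t\le2/(3t)$ for large $t$. But then $y_t=\prod_{s<t}(1-\eta_s)\ge ct^{-2/3}$ for some $c>0$, a contradiction. This proves (b). \qed

\end{document}
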